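# Multilevel-RLHF: An Optimal Approach to RLHF with Arbitrarily Diverse Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for fair reinforcement learning from human feedback (RLHF) typically assume that annotators fall into a few known groups, often with a shared low-rank representation, and they pay to learn every group's reward. We remove these assumptions and determine the minimax number of preference labels, up to logarithmic factors, for general reward classes and arbitrary populations. For utilitarian and Nash welfare, diversity costs nothing: an offline dataset of the size needed for *one* annotator type suffices, provided that workloads follow a power law. Equal workloads are polynomially worse. For MaxMin fairness over $U$ known groups, the cost is that of learning one reward model plus $U$ evaluations of a policy. Without group labels, *every* subpopulation of share $\alpha$ can be protected at the cost of one reward model plus $1/(\alpha\varepsilon(\varepsilon+\beta))$ evaluations, where $\varepsilon$ is the accuracy and $\beta$ is the KL penalty. One algorithm, *Multilevel-RLHF*, attains all three bounds.

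## 1 Motivation & Overview

RLHF fits a reward model to pairwise comparisons and then optimizes a KL-regularized policy against it. When annotators disagree, the goal is instead a policy with high *social welfare*, such as a high average reward or a high reward for the worst-off group. This paper asks how much more human feedback that goal requires.

**Structured versus arbitrary diversity.** Pooling heterogeneous comparisons need not maximize even the average reward (Siththaranjan et al., 2024). With one comparison per annotator, some loss of welfare is unavoidable (Gölz et al., 2025). Most positive results therefore impose structure:

- MaxMin-RLHF fits a finite mixture of reward models (Chakraborty et al., 2024).
- Zhong et al. (2024), Park et al. (2024), and SharedRep-RLHF (Mukherjee et al., 2025) tie the rewards of known groups together through a common representation.
- Identification results for linear rewards are surveyed by Halpern et al. (2026).

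Aiyer and Shao (2026) allow an arbitrary population. They rank a fixed list of models by average reward, using repeated comparisons. Ding et al. (2026) allocate labels among annotators to maximize a welfare function of label quality.

**Drawbacks of existing guarantees.** The structured approaches estimate each group's reward accurately. For $U$ groups, $d$ features and a representation of rank $K$, the bound of Park et al. (2024, Theorem 3.1 and Remark 1) calls for at least order $K(d+U)/\varepsilon^2$ labels, under a diversity assumption. The bound of Mukherjee et al. (2025) involves the inverse fourth power of an entropy gap, and it cannot hold without a condition on group sizes (Remark 5.3). None of these guarantees protects a minority that is missing from the list of groups.

**Contributions.** Our starting point is that a fair policy can be found without learning most annotators' rewards accurately.

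*Framework:* Each annotator has their own reward in a known class $\mathcal R$. The distribution of rewards across the population is arbitrary.

*Analytical contributions:* Let $D=\log|\mathcal R|$, let $C$ be a single-policy coverage coefficient, and put $M=1/(\varepsilon(\varepsilon+\beta))$. Theorems 4.2 and 5.2 give the following minimax label complexities, up to logarithmic factors, in the parameter range of Theorem 5.2.

| Objective | One label per pair | Repeated labels allowed |
|---|---|---|
| Identical annotators | $CDM$ | $CDM$ |
| Smooth welfare, any population | $CDM$, offline | $CDM$ |
| MaxMin over $U$ known groups | $CDM+U\left(\frac1{\varepsilon^2}+\frac D\varepsilon\right)$ | $CDM+\frac U{\varepsilon^2}$ |
| MaxMin over all subpopulations of share $\alpha$ | $CDM+\frac M\alpha\left(\frac1{\varepsilon^2}+\frac D\varepsilon\right)$ | $CDM+\frac{M}{\alpha\varepsilon^2}$ |

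The first row is the baseline, whose dependence on $D$, $\beta$ and $\varepsilon$ is known (Zhao et al., 2024). To our knowledge, the other rows are new. The last two use interactive data collection. For linear rewards with repeated labels, the third row gives $\widetilde O((Cd+U)/\varepsilon^2)$ already at $\beta=0$. This removes the factor $K$ without assuming that the groups share anything.

*Techniques:* We apply randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) to the number of labels an annotator provides. This turns a biased reward learner into a nearly unbiased one that uses $\widetilde O(CD)$ labels on average. We combine it with several known tools:

- regularized dual averaging (Xiao, 2010);
- on-demand sampling of groups (Haghtalab et al., 2022);
- the multilevel estimator of Levy et al. (2020) for tail averages;
- one-step bias correction (e.g., Chernozhukov et al., 2018);
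- the log-odds series estimator of Aiyer and Shao (2026).

Haghtalab et al. also obtain a bound that is additive in the number of groups. It depends on the size of the *policy* class, and the class of best responses to mixtures of $U$ rewards can have log-size of order $UD$. Our bounds depend only on the complexity of a single reward.

## 2 Preliminaries

The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite. The prompt distribution $\rho$ and reference policy $\pi_{\rm ref}$ are known and have full support. Write

$$\langle g,\pi\rangle=\mathbb E_{x\sim\rho}\sum_y\pi(y|x)g(x,y),\qquad \mathsf{KL}(\pi)=\mathbb E_{x\sim\rho}D_{\rm KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$

An annotator with reward $r$ prefers $y$ to $y'$ with probability $\sigma(r(x,y)-r(x,y'))$, where $\sigma$ is the sigmoid. Comparisons cannot reveal the absolute level of a reward, so we measure the gain over the reference policy,

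$$V_r(\pi)=\langle r,\pi-\pi_{\rm ref}\rangle .$$

**MaxMin-RLHF.** There are $U$ labeled groups with unknown rewards $r_1,\dots,r_U$, and the welfare is

$$S_U(\pi)=\min_{u\in[U]}V_{r_u}(\pi).$$

**Arbitrary populations.** Each newly recruited annotator has a reward drawn independently from an unknown distribution $P$. There are no group labels. A *smooth welfare* is

$$S_\varphi(\pi)=\mathbb E_{r\sim P}\,\varphi(V_r(\pi)),$$

where $\varphi$ is concave on $[-1,1]$, $|\varphi'|\le1$, and $\varphi'$ is $1$-Lipschitz. Examples are utilitarian welfare, $\varphi(v)=v$, and shifted Nash welfare, $\varphi(v)=\log(2+v)$.

The *worst-subpopulation welfare* is

$$S_\alpha(\pi)=\min\big\{\mathbb E_P[q(r)V_r(\pi)]:\ 0\le q\le1/\alpha,\ \mathbb E_Pq=1\big\}.$$

This is the lowest average gain among all subpopulations of share at least $\alpha$, which may overlap and may be heterogeneous themselves. It follows the idea of fairness without demographics (Hashimoto et al., 2018).

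**Feedback.** A request names an annotator (new or returning) or a group, together with a number of labels $m$. A fresh prompt $x\sim\rho$ is then drawn. The learner picks two responses and receives $m$ independent labels, at cost $m$. In the *single-label model* $m=1$, and in the *repeated-label model* $m$ is arbitrary. Repetition is natural when several members of a group can label the same pair, and less so for an individual. A learner is *offline* if it fixes all requests in advance and draws all responses from $\pi_{\rm ref}$.

**Assumption 2.1 (Reward class).** *All rewards lie in a known class $\mathcal R$ of functions $\mathcal X\times\mathcal Y\to[0,1]$ with $\log|\mathcal R|\le D$, where $D\ge1$.*

Finiteness is only a convenience. Rounding rewards to a sup-norm net of resolution $\zeta$ changes values by $O(\zeta)$, and changes the law of $N$ labels by $O(N\zeta)$ in total variation. Bounded linear classes in dimension $d$ are therefore covered with $D=\widetilde O(d)$.

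**Assumption 2.2 (Coverage).** *For a known $C\ge1$, the learner competes with $\Pi=\{\pi:\pi\le C\pi_{\rm ref}\}$.*

This is a single-policy condition. If the unconstrained optimum has density ratio at most $C$, the learner competes with it.

For a welfare $S$ and $\beta\in[0,1]$, let $J=S-\beta\,\mathsf{KL}$, and let $\pi^\star$ maximize $J$ over $\Pi$. A learner *succeeds* if its output satisfies $J(\pi^\star)-J(\widehat\pi)\le\varepsilon$ with probability at least $3/4$. For $\varepsilon\in(0,1/2]$, define

$$M=\frac1{\varepsilon(\varepsilon+\beta)},\qquad A=\begin{cases}\varepsilon^{-2}+D/\varepsilon&\text{(single labels)},\\ \varepsilon^{-2}&\text{(repeated labels)}.\end{cases}$$

The notation $\widetilde O,\widetilde\Omega$ hides powers of logarithms of $C$, $D$, $1/\varepsilon$, and, where relevant, $U$ or $1/\alpha$.

## 3 Estimators & Their Guarantees

We use three estimators. A *probe* estimates an annotator's reward function. An *audit* estimates their gain from a given policy. A *tail sample* targets the worst-off annotators. Proofs appear in the appendix.

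**Definitions.** We measure functions by the seminorm

$$\|g\|^2=\max_{\pi\in\Pi}\ \mathbb E_{x\sim\rho}\operatorname{Var}_{y\sim\pi(\cdot|x)}g(x,y).$$

For $r\in\mathcal R$ and $\pi,\pi'\in\Pi$,

$$\|r\|\le\tfrac12,\qquad \|g\|^2\le C\,\mathbb E_x\operatorname{Var}_{\pi_{\rm ref}}g,\qquad|\langle g,\pi-\pi'\rangle|\le2\|g\|.\tag{1}$$

The last inequality holds because, at each prompt, the variance under $(\pi+\pi')/2$ is at least a quarter of the squared difference of the two means.

**Probes.** Fix an annotator, and a map $h$ from $\mathcal R$ to functions such that $\|h(f)\|\le1$ and $\|h(f)-h(f')\|\le2\|f-f'\|$. By default, $h(f)=f$.

Let $f_j\in\mathcal R$ minimize $\sum_i\big(\sigma(f(x_i,y_i)-f(x_i,y_i'))-z_i\big)^2$ over the annotator's first $2^j$ probe labels $z_i\in\{0,1\}$, on pairs drawn from $\pi_{\rm ref}$. Put

$$L=\lceil\log_2(1040\,CD/\varepsilon^2)\rceil,\qquad p_j=\min\{1,CD\,2^{-j}\}.$$

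Draw $\xi$ uniformly from $[0,1]$, collect only the labels needed, and return

$$g=h(f_0)+\sum_{j=1}^{L}\frac{\mathbf 1\{\xi\le p_j\}}{p_j}\big(h(f_j)-h(f_{j-1})\big).\tag{2}$$

**Lemma 3.1 (Probe).** *For an annotator with reward $r$, the probe uses at most $CD(L+1)$ labels in expectation, and*

$$\|\mathbb Eg-h(r)\|\le\varepsilon,\qquad \mathbb E\|g\|^2\le G^2,\quad\text{where }G=80(L+1).$$

An annotator is asked for $n$ or more labels with probability at most $CD/n$. Most annotators thus give a rough picture of their reward, and the few who give many labels correct the bias of the rest.

**Audits.** To audit a policy $\pi$, draw $x\sim\rho$, $y\sim\pi(\cdot|x)$ and $y'\sim\pi_{\rm ref}(\cdot|x)$. If $p$ is the annotator's probability of preferring $y$, then $\mathbb E[\sigma^{-1}(p)]=V_r(\pi)$. Let $\ell=\max\{5,\lceil\log_{4/3}(3/\varepsilon)\rceil\}$.

With repeated labels, request $z_1,\dots,z_\ell$ and return

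$$Z=\sum_{k=1}^\ell\frac1k\Big(\prod_{i\le k}z_i-\prod_{i\le k}(1-z_i)\Big).$$

With a single label $z$, let $\widehat p$ be the posterior mean of $p$ given this annotator's earlier audits, under a uniform prior on $\mathcal R$. Return

$$Z=\sigma^{-1}(\widehat p)+\frac{z-\widehat p}{\widehat p(1-\widehat p)}.$$

**Lemma 3.2 (Audit).** *Consider a bounded number of audits of $n$ annotators, with annotators and policies chosen adaptively. Each audit satisfies $|Z|\le\ell$ and*

$$Z=V_r(\pi)+e+b,$$

*where $e$ has mean zero given the past and $|e|\le2\ell+2$. With repeated labels, $|b|\le\varepsilon$. With single labels, the sum $B_i$ of $|b|$ over all audits of annotator $i$ satisfies $\mathbb E\max_iB_i\le6D+12\log n$.*

Hence $\widetilde O(A)$ labels evaluate one policy for one annotator to accuracy $O(\varepsilon)$.

**Tail samples.** Fix $\pi$ and put $L'=\lceil\log_2(1/(\alpha\varepsilon^2))\rceil$. Consider new annotators $1,\dots,2^{L'}$, each scored by the average of $\widetilde O(A)$ audits of $\pi$. Break ties by independent uniform marks.

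For a set $I$ of $n$ annotators, let the probability vector $\omega[I]$ give the $k$-th lowest scorer the weight $c_k/(\alpha n)$, where $c_k=\min\{1,(\alpha n-k+1)_+\}$. Define $\Delta_0=\omega[\{1\}]$ and

$$\Delta_j=\omega[\{1,\dots,2^j\}]-\tfrac12\omega[\{1,\dots,2^{j-1}\}]-\tfrac12\omega[\{2^{j-1}+1,\dots,2^j\}].$$

With $p_j'=\min\{1,2^{-j}/\alpha\}$ and a fresh uniform $\xi'$, put

$$\omega=\sum_{j=0}^{L'}\frac{\mathbf 1\{\xi'\le p_j'\}}{p_j'}\Delta_j .$$

Recruit and score only the annotators needed to compute $\omega$. Choose annotator $i$ with probability $|\omega_i|/\|\omega\|_1$, probe them with fresh labels, and return the probe multiplied by $\operatorname{sign}(\omega_i)\|\omega\|_1$.

**Lemma 3.3 (Tail sample).** *A tail sample $g$ at $\pi\in\Pi$ uses $\widetilde O(CD+A/\alpha)$ labels in expectation. It satisfies $\mathbb E\|g\|^2\le G^2(L'+1)^2$ and*

$$S_\alpha(\pi')-S_\alpha(\pi)\le\langle\mathbb Eg,\pi'-\pi\rangle+7\varepsilon\qquad\text{for all }\pi'\in\Pi .$$

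## 4 Sample Complexity of Multilevel-RLHF

**Multilevel-RLHF Algorithm.** The algorithm maintains a single reward model, the running average of its estimates, and repeatedly solves a KL-regularized problem for it. Put $\beta'=\beta+\varepsilon/(1+\log C)$.

> **Algorithm 1: Multilevel-RLHF**
>
> Set $\bar g_0=0$. For $t=1,\dots,T$:
>
> 1. Compute $\pi_t=\arg\max_{\pi\in\Pi}\{\langle\bar g_{t-1},\pi\rangle-\beta'\mathsf{KL}(\pi)\}$.
> 2. Obtain $g_t$ according to the welfare.
>    - **For $S_\varphi$:** probe a new annotator with $h(f)=\varphi'(V_f(\pi_t))f$.
>    - **For $S_\alpha$:** draw a tail sample at $\pi_t$.
>    - **For $S_U$:** let $\lambda_t(u)\propto\exp(-\eta\sum_{s<t}\bar Z_{u,s})$. With probability $\gamma$, probe a group $u\sim\lambda_t$ and divide the result by $\gamma$; otherwise set $g_t=0$. Then audit $\pi_t$ with each group $u$ exactly $\lceil U\lambda_t(u)\rceil$ times, and call the average $\bar Z_{u,t}$.
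> 3. Set $\bar g_t=\frac1t\sum_{s\le t}g_s$.
>
> **Output:** $\widehat\pi=\frac1T\sum_t\pi_t$.

The parameters $T,\gamma,\eta$ are set in Appendix E.

**Performance Guarantees.** The policy updates need only a second-moment bound on the estimates. In particular, the complexity of the convex hull of $\mathcal R$ never enters.

**Lemma 4.1 (Policy regret).** *If $\mathbb E\|g_t\|^2\le H^2$ for all $t$, then*

$$\mathbb E\sum_{t=1}^T\Big[\langle g_t,\pi^\star-\pi_t\rangle-\beta\,\mathsf{KL}(\pi^\star)+\beta\,\mathsf{KL}(\pi_t)\Big]\le\frac{2H^2(1+\log T)}{\beta'}+\varepsilon T .$$

**Theorem 4.2 (Sample complexity).** *Under Assumptions 2.1 and 2.2, Multilevel-RLHF succeeds on every instance within the following deterministic label budgets.*

1. **(Smooth welfare.)** *For $S_\varphi$, the budget is $\widetilde O(CDM)$. The learner is offline and uses single labels.*
2. **(Known groups.)** *For $S_U$, the budget is $\widetilde O(CDM+UA)$.*
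3. **(Unlabeled minorities.)** *For $S_\alpha$, the budget is $\widetilde O(CDM+MA/\alpha)$.*

In all three cases, the cost $CDM$ of reward learning is paid once. The additional cost of MaxMin fairness comes entirely from finding out who is badly served. Protecting all subpopulations of share $\alpha$ costs as much as protecting $M/\alpha$ known groups. No reward gap, entropy gap or diversity condition is required.

## 5 Lower Bounds

The term $D/\varepsilon$ in $A$ reflects a real difficulty. An annotator can gain more from a policy than another annotator does, and yet give labels that look the same for a long time.

To state this, take $\mathcal Y=\{\pm1\}$ with uniform $\pi_{\rm ref}$, and identify $f:\mathcal X\to[-1,1]$ with the reward $(1+yf(x))/2$. The annotator then prefers $+1$ with probability $\sigma(f(x))$. Define $\theta$ by $2\sigma(\theta)=\sigma(0)+\sigma(1)$, so that $\theta=0.4706\ldots$

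**Lemma 5.1 (Hidden gain).** *Let $\delta_0\le1/100$ and $D\ge12\log(1/\delta_0)$. There are $\delta\in[\delta_0,2\delta_0]$, a finite set $\mathcal X_0$ with uniform prompts, and a distribution $Q$ on at most $\exp(D/2)$ functions $f:\mathcal X_0\to[0,1]$ with the following properties.*

1. *$\mathbb E_xf(x)=\theta+\delta$ for every $f$, and $\mathbb E_Qf(x)=\theta+\delta$ for every $x$.*
2. *For $n\le D/(140\delta)$, the law of $n$ singly labeled prompts from one annotator $f\sim Q$ is within total variation $\exp(-D/16)$ of their law under the constant function $\theta$.*

**Theorem 5.2 (Optimality).** *There is a universal $c_0>0$ such that the following holds. Suppose $\varepsilon,\alpha\le c_0$, $U\ge2$, $C\ge4$, $\beta\log C\le1/4$, and $D\ge c_0^{-1}\log(C/(\alpha\varepsilon))$. For each item there is a problem satisfying Assumptions 2.1 and 2.2 for which any learner that succeeds on all instances needs the stated budget.*

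1. *Identical annotators require $\widetilde\Omega(CDM)$ labels, for each of $S_U$, $S_\alpha$ and utilitarian welfare.*
2. *The welfare $S_U$ requires $\Omega(UA)$ labels.*
3. *The welfare $S_\alpha$ requires $\Omega(MA/\alpha)$ labels.*
4. *Utilitarian welfare requires $\Omega(DM^{3/2})$ single labels if a fixed number of annotators each provide the same fixed number of labels.*

*Items 1–3 hold for fully adaptive learners, in both feedback models.*

Items 1–3 match every term of Theorem 4.2. Item 4 shows that unequal workloads are necessary. At $\beta=0$ and constant $C$, equal workloads need order $D/\varepsilon^3$ labels, whereas those of (2) need $\widetilde O(D/\varepsilon^2)$.

**Remark 5.3.** Theorem 4.2 of Mukherjee et al. (2025) states a sufficient total sample size that does not involve group sizes. Some condition on those sizes is necessary.

Take one prompt, responses $y=\pm1$, a uniform reference and $\beta=1$. Let the majority have reward $y$, and let the minority have reward $y/2$ or $-y/2$. Both cases fit their model with $K=2$ and a positive entropy gap. A policy with $\mathbb Ey\le0.1$ loses more than $0.05$ in the first case, and any other policy loses more than $0.05$ in the second. If the minority supplies one label, no amount of majority data separates the two cases reliably.

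## 6 Conclusions

We determined the label complexity of aligning a policy with a diverse population, without assuming any relation among the annotators' rewards. Smooth welfare costs as much as ordinary RLHF. MaxMin fairness adds an evaluation cost, which we characterized with and without group labels.

The results are theoretical, and they count labels rather than computation. They assume realizable Bradley–Terry annotators with a fixed reward range, and they are stated at constant confidence. Whether a few annotators can supply the long workloads that optimality requires is an empirical question.

## Organization of the Appendix

Appendices A–C analyze the three estimators. Appendices D and E prove the upper bounds, and Appendices F and G prove the lower bounds.

## A Proof of Lemma 3.1

We first recall the standard bound for least squares. For $f\in\mathcal R$, let $p_f$ be the preference probability on a random reference pair, and let $\mu_f=\mathbb E(p_f-p_r)^2$. The excess loss $(p_f-z)^2-(p_r-z)^2$ lies in $[-1,1]$, has mean $\mu_f$, and has second moment at most $4\mu_f$. By Bernstein's inequality, its sum over $n$ labels is nonpositive with probability at most $\exp(-n\mu_f/10)$. A union bound and integration give $\mathbb E\mu_{\widehat f}\le10(D+1)/n\le20D/n$ for the minimizer $\widehat f$.

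On $[-1,1]$ we have $(\sigma')^2\ge1/26$. Also, the mean squared difference of two independent copies of a variable is twice its variance. So (1) gives $\|f-r\|^2\le13C\mu_f$, and

$$\mathbb E\|f_j-r\|^2\le260\,CD\,2^{-j}.\tag{3}$$

Since $\xi$ is independent of the labels, (2) telescopes in expectation to $\mathbb Eg=\mathbb Eh(f_L)$. By (3), the bias is at most $2\sqrt{260\,CD\,2^{-L}}\le\varepsilon$.

Next, (3) and $\|f_j-f_{j-1}\|\le1$ give

$$\mathbb E\|h(f_j)-h(f_{j-1})\|^2\le4\min\{1,1560\,CD\,2^{-j}\}\le80^2p_j .$$

Each of the $L+1$ terms in (2) therefore has root mean square seminorm at most $80$. Minkowski's inequality gives $\mathbb E\|g\|^2\le G^2$.

The expected number of labels is at most $\sum_{j=0}^Lp_j2^j\le CD(L+1)$. ∎

## B Proof of Lemma 3.2

Condition on the annotators' rewards. Define

$$b=\mathbb E[Z\mid\text{past},x,y,y']-\sigma^{-1}(p),\qquad e=Z-b-V_r(\pi).$$

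Then $e$ has conditional mean zero, and $|Z|\le\ell$ implies $|e|\le2\ell+2$.

**Repeated labels.** Clearly $|Z|\le\ell$. The conditional mean of $Z$ consists of the first $\ell$ terms of

$$\sigma^{-1}(p)=\sum_{k\ge1}\frac{p^k-(1-p)^k}{k}.$$

Since $p\in[1/4,3/4]$, we get $|b|\le3(3/4)^\ell\le\varepsilon$.

**Single labels.** Both $p$ and $\widehat p$ lie in $[\sigma(-1),\sigma(1)]$, so $|Z|\le1+1/\sigma(-1)<5$. On this interval $|(\sigma^{-1})''|\le12$. The conditional mean of $Z$ is the first-order Taylor expansion of $\sigma^{-1}(p)$ at $\widehat p$. Thus $|b|\le6(p-\widehat p)^2$.

Index one annotator's audits by $t$. Let $P_t$ and $\widehat P_t$ be the Bernoulli laws with means $p_t$ and $\widehat p_t$. Their Hellinger affinity satisfies

$$a_t=\sum_z\sqrt{P_t(z)\widehat P_t(z)}\le\sqrt{1-(p_t-\widehat p_t)^2}\le\exp(-|b_t|/12).$$

The product $\prod_ta_t^{-1}\big(\widehat P_t(z_t)/P_t(z_t)\big)^{1/2}$ is a martingale with mean one. Moreover, $\prod_t\widehat P_t(z_t)$ is the average likelihood over $\mathcal R$, so it is at least $\exp(-D)\prod_tP_t(z_t)$. Together these give $\mathbb E\exp(B_i/12)\le\exp(D/2)$. By Jensen's inequality,

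$$\mathbb E\max_iB_i\le12\log\big(n\exp(D/2)\big)=6D+12\log n.\qquad∎$$

## C Proof of Lemma 3.3

For the analysis, imagine that all $2^{L'}$ annotators are drawn and scored, independently of $\xi'$.

**Second moment and cost.** Fix $j\ge1$ and $n=2^j$. Multiply the three terms of $\Delta_j$ by $\alpha n$. The first then allocates $\alpha n$ units, at most one per annotator, in increasing order of score. The other two allocate $\alpha n/2$ units within each half in the same way.

Suppose the first allocation puts $W$ units in the first half. Within each half the two allocations are nested, so

$$\|\Delta_j\|_1=\frac{2|W-\alpha n/2|}{\alpha n}\le1.$$

Here $W=\sum_kc_kI_k$, where $I_k$ indicates that the $k$-th lowest scorer is in the first half. The ranking is a uniform permutation, so the $I_k$ have mean $1/2$ and nonpositive covariances. Hence $\mathbb EW=\alpha n/2$ and $\operatorname{Var}W\le\sum_kc_k^2/4\le\alpha n/4$. It follows that $\mathbb E\|\Delta_j\|_1^2\le p_j'$, which also holds for $j=0$.

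Minkowski's inequality gives $\mathbb E\|\omega\|_1^2\le(L'+1)^2$. Lemma 3.1 then gives the second-moment bound. The expected number of recruits is at most $\sum_jp_j'2^j\le(L'+1)/\alpha$, and only one is probed. This gives the cost.

**Mean.** Now let $n=2^{L'}$ and $\omega^\circ=\omega[\{1,\dots,n\}]$. Define $q(r)=n\,\mathbb E[\omega^\circ_1\mid r_1=r]$. Then $0\le q\le1/\alpha$ and $\mathbb E_Pq=1$.

The two halves at each level have the same law, so the levels telescope in expectation. For any function $F$ of the reward,

$$\mathbb E\sum_i\omega_iF(r_i)=\mathbb E\sum_i\omega_i^\circ F(r_i)=\mathbb E_P[q(r)F(r)].$$

Take $F(r)$ to be the mean of a probe of $r$. Lemma 3.1 and (1) give

$$\langle\mathbb Eg,\pi'-\pi\rangle\ge\mathbb E_P[qV_r(\pi')]-\mathbb E_P[qV_r(\pi)]-2\varepsilon .$$

The first term on the right is at least $S_\alpha(\pi')$. It remains to show that $\mathbb E_P[qV_r(\pi)]\le S_\alpha(\pi)+5\varepsilon$.

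Let $\widehat V_i$ be the score of annotator $i$, an average of $n_a$ audits. By the Azuma–Hoeffding maximal bound, the largest absolute average of the errors $e$ has expectation at most $(2\ell+2)\sqrt{2\log(2n)/n_a}$. With the bias bounds of Lemma 3.2, a choice $n_a=\widetilde O(A)$ therefore ensures

$$\mathbb E\max_i|\widehat V_i-V_{r_i}(\pi)|\le2\varepsilon .\tag{4}$$

Let $q^\star$ attain $S_\alpha(\pi)$. The weights $q^\star(r_i)/n$ lie in $[0,1/(\alpha n)]$, and their sum $s$ satisfies $\mathbb E|s-1|\le(\alpha n)^{-1/2}\le\varepsilon$. A change of $|s-1|$ in $\ell_1$ norm turns them into a probability vector $\omega'$ within the same caps. Since $|V_r|\le1$,

$$\mathbb E\sum_i\omega_i'V_{r_i}(\pi)\le S_\alpha(\pi)+\varepsilon .$$

Among such capped probability vectors, $\omega^\circ$ minimizes the weighted score. Applying (4) twice gives $\mathbb E\sum_i\omega_i^\circ V_{r_i}(\pi)\le S_\alpha(\pi)+5\varepsilon$. ∎

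## D Proof of Lemma 4.1

Let $\Phi(g)=\max_{\pi\in\Pi}\{\langle g,\pi\rangle-\beta'\mathsf{KL}(\pi)\}$, with maximizer $\pi_g$. We claim that

$$\Phi(g+g')\le\Phi(g)+\langle g',\pi_g\rangle+\frac{\|g'\|^2}{2\beta'}.\tag{5}$$

If $\|g'\|=0$, this follows from (1). Otherwise fix $\pi\in\Pi$, and put $\pi^s=\pi_g+s(\pi-\pi_g)\in\Pi$ and $a=\langle g',\pi-\pi_g\rangle$. Center $g'$ under $\pi^s$ at each prompt and apply Cauchy–Schwarz. For $s\in(0,1)$, this gives

$$\frac{d^2}{ds^2}\mathsf{KL}(\pi^s)=\mathbb E_x\sum_y\frac{(\pi(y|x)-\pi_g(y|x))^2}{\pi^s(y|x)}\ge\frac{a^2}{\|g'\|^2}.$$

The objective defining $\Phi(g)$ is maximized along this segment at $s=0$. Therefore

$$\langle g,\pi\rangle-\beta'\mathsf{KL}(\pi)\le\Phi(g)-\frac{\beta'a^2}{2\|g'\|^2}.$$

Add $\langle g',\pi\rangle=\langle g',\pi_g\rangle+a$ and maximize over $a$ to obtain (5).

Apply (5) with $g=\bar g_{t-1}$ and $g'=(g_t-\bar g_{t-1})/t$, and multiply by $t$:

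$$t\Phi(\bar g_t)\le(t-1)\Phi(\bar g_{t-1})+\langle g_t,\pi_t\rangle-\beta'\mathsf{KL}(\pi_t)+\frac{\|g_t-\bar g_{t-1}\|^2}{2\beta't}.$$

Sum over $t$, using $T\Phi(\bar g_T)\ge\sum_t[\langle g_t,\pi^\star\rangle-\beta'\mathsf{KL}(\pi^\star)]$ and $\mathbb E\|g_t-\bar g_{t-1}\|^2\le4H^2$. Finally, replacing $\beta'$ by $\beta$ in the KL terms costs at most $\varepsilon$ per step, since $0\le\mathsf{KL}\le\log C$ on $\Pi$. ∎

## E Proof of Theorem 4.2

It suffices to prove that the expected suboptimality is $O(\varepsilon)$ and that the expected number of labels is as stated. Indeed, $\widehat\pi\in\Pi$, so the suboptimality is nonnegative. Run the algorithm with a small constant multiple of $\varepsilon$, and stop if it would exceed ten times the bound on its expected cost. Two applications of Markov's inequality give success probability at least $4/5$.

Throughout, we use $1/(\beta'\varepsilon)\le M(1+\log C)$.

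**Smooth welfare.** The map $h(f)=\varphi'(V_f(\pi_t))f$ is admissible in Lemma 3.1. By (1), $\|h(f)\|\le1/2$ and

$$\|h(f)-h(f')\|\le\|f-f'\|+|V_f(\pi_t)-V_{f'}(\pi_t)|\,\|f'\|\le2\|f-f'\|.$$

Concavity of $\varphi$ and Lemma 3.1 give

$$S_\varphi(\pi^\star)-S_\varphi(\pi_t)\le\langle\mathbb E_Ph(r),\pi^\star-\pi_t\rangle\le\langle\mathbb E[g_t\mid\text{past}],\pi^\star-\pi_t\rangle+2\varepsilon .$$

By Lemma 4.1 and concavity of $J$,

$$\mathbb E[J(\pi^\star)-J(\widehat\pi)]\le\frac{2G^2(1+\log T)}{\beta'T}+3\varepsilon .$$

This is $O(\varepsilon)$ for some $T=\widetilde O(M)$, and the expected cost is at most $T\,CD(L+1)$. The workloads depend only on the uniform variables $\xi$, and all pairs come from $\pi_{\rm ref}$. So the data can be collected offline.

**Unlabeled minorities.** Use the same argument with Lemma 3.3 in place of Lemma 3.1. Again $T=\widetilde O(M)$ steps suffice, and each has expected cost $\widetilde O(CD+A/\alpha)$.

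**Known groups.** Choose $T=\widetilde O(A)$ large enough that

$$\gamma:=\frac{G^2(1+\log T)}{\beta'\varepsilon T}\le1,\qquad(2\ell+2)\sqrt{2T\log(2U)}\le\varepsilon T,$$

and, with single labels, $6D+12\log U\le\varepsilon T$. This is possible because $M\le\varepsilon^{-2}\le A$. There are at most $2UT$ audits, and $\gamma T=\widetilde O(M)$ probes in expectation. The cost is therefore as stated.

Write $v_t=\sum_u\lambda_t(u)V_{r_u}(\pi_t)$. We have $\mathbb E\|g_t\|^2\le G^2/\gamma$, and $\mathbb E[g_t\mid\text{past}]$ is within $\varepsilon$ of $\sum_u\lambda_t(u)r_u$ in the seminorm. Also $\sum_u\lambda_t(u)V_{r_u}(\pi^\star)\ge S_U(\pi^\star)$. Lemma 4.1 and (1) give

$$TJ(\pi^\star)\le\mathbb E\sum_t\big[v_t-\beta\,\mathsf{KL}(\pi_t)\big]+5\varepsilon T.\tag{6}$$

Take $\eta=\ell^{-1}\sqrt{2\log U/T}$. For losses in $[-\ell,\ell]$, exponential weights satisfies (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)

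$$\sum_{t,u}\lambda_t(u)\bar Z_{u,t}\le\min_u\sum_t\bar Z_{u,t}+\ell\sqrt{2T\log U}.\tag{7}$$

By Lemma 3.2, $\bar Z_{u,t}=V_{r_u}(\pi_t)+\bar e_{u,t}+\bar b_{u,t}$. The terms $\bar e_{u,t}$ are bounded martingale differences. Their $\lambda_t$-weighted sum has mean zero, and $\mathbb E\max_u|\sum_t\bar e_{u,t}|\le\varepsilon T$.

With repeated labels, the biases contribute at most $\varepsilon T$ to each side of (7). With single labels, $\sum_t|\bar b_{u,t}|\le B_u$. Moreover, group $u$ receives at least $U\lambda_t(u)$ audits at step $t$, so

$$\sum_{t,u}\lambda_t(u)|\bar b_{u,t}|\le\frac1U\sum_uB_u\le\max_uB_u .$$

By Lemma 3.2, the expected contribution to each side is again at most $\varepsilon T$. Thus (7) gives

$$\mathbb E\sum_tv_t\le\mathbb E\min_u\sum_tV_{r_u}(\pi_t)+4\varepsilon T=T\,\mathbb ES_U(\widehat\pi)+4\varepsilon T .$$

Combining this with (6) and convexity of $\mathsf{KL}$ yields $\mathbb E[J(\pi^\star)-J(\widehat\pi)]\le9\varepsilon$. ∎

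## F Proof of Lemma 5.1

Note that $1-2\theta=0.0587\ldots$ By Bertrand's postulate, there is a prime $q$ with $\delta=(1-2\theta)/q\in[\delta_0,2\delta_0]$. Let $\nu=\lfloor D/(2\log q)\rfloor-1$ and $\mathcal X_0=\mathbb F_q^\nu$. Draw $a\in\mathbb F_q^\nu\setminus\{0\}$ and $b\in\mathbb F_q$ uniformly, and set

$$f(x)=\begin{cases}0&\text{if }a\cdot x+b=0,\\1&\text{if }a\cdot x+b=1,\\\theta&\text{otherwise.}\end{cases}$$

There are at most $q^{\nu+1}\le\exp(D/2)$ such functions. The value $a\cdot x+b$ is uniform whenever $x$ or $b$ is uniform, which proves property 1.

For property 2, let $p_0=\sigma(\theta)$, and let $f,f'$ be independent draws from $Q$. The $\chi^2$ divergence of the mixture law from the law under $\theta$ satisfies

$$1+\chi^2=\mathbb E\big(1+c(f,f')\big)^n,\qquad c(f,f')=\frac{\mathbb E_x[(\sigma(f(x))-p_0)(\sigma(f'(x))-p_0)]}{p_0(1-p_0)}.$$

By the choice of $\theta$, we have $\mathbb E_x\sigma(f(x))=p_0$. If $a$ and $a'$ are linearly independent, then $f(x)$ and $f'(x)$ are independent, and so $c(f,f')=0$.

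The vectors $a,a'$ are dependent with probability at most $q^{1-\nu}\le\exp(-D/4)$, since $D\ge12\log q$. In that case, Cauchy–Schwarz gives

$$|c(f,f')|\le\frac2q\cdot\frac{(p_0-1/2)^2}{p_0(1-p_0)}\le\frac1q .$$

Since $n\le D/(140\delta)\le qD/8$, we obtain $\chi^2\le\exp(-D/4+n/q)\le\exp(-D/8)$. Total variation is at most $\sqrt{\chi^2}$. ∎

## G Proof of Theorem 5.2

Every construction has a uniform reference on at most $C$ responses, so $\Pi$ contains all policies. We use the fact that two Bernoulli laws whose log-odds differ by $\Delta$ have KL divergence at most $\Delta^2/8$.

### G.1 Identical annotators

Here all three welfares equal $V_r$. Put

$$a=\lfloor C\rfloor,\quad\Delta=2\beta\log a+100\varepsilon\le1,\quad B=\Big\lfloor\frac\Delta{100\varepsilon}\Big\rfloor,\quad k=\Big\lfloor\frac D{\log(aB)}\Big\rfloor.$$

Take $a$ responses and $k$ blocks of $B$ prompts, with $\rho$ uniform. In each block, mark one prompt–response pair uniformly at random. The reward is $\Delta$ on marked pairs and $0$ elsewhere. There are $(aB)^k\le\exp(D)$ such rewards.

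Playing the marked responses, and $\pi_{\rm ref}$ at all other prompts, shows that $J(\pi^\star)\ge(\Delta/B)(1/2-1/a)$. If a policy gives the marked pairs average probability $\bar p$, its value is at most $(\Delta/B)(\bar p-1/a)$. Since $\varepsilon\le\Delta/(100B)$, an $\varepsilon$-optimal policy has $\bar p\ge0.49$. A successful learner thus has $\mathbb E\bar p\ge0.36$.

Fix a block and compare with the instance in which its mark is removed. There the block receives at most $N/k$ labels in expectation, where $N$ is the budget. Each label involves at most two of its $aB$ positions. Averaged over the position of the mark, the KL divergence between transcripts is therefore at most $N\Delta^2/(4kaB)$. Pinsker's and Jensen's inequalities give

$$0.36\le\frac1a+\sqrt{\frac{N\Delta^2}{8kaB}}.$$

As $a\ge4$, we conclude that $N=\Omega(ka/(\Delta\varepsilon))=\widetilde\Omega(CDM)$.

### G.2 Common setup for items 2–4

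Use the two-response notation of Section 5. Represent a policy by $\psi(x)=\mathbb E[y\mid x]$. Then

$$V_f=\tfrac12\mathbb E[f\psi],\qquad\mathsf{KL}=\mathbb E\kappa(\psi),$$

where $\kappa$ is convex, $\kappa'=\operatorname{artanh}$, and $s^2/2\le\kappa(s)\le s^2$. Put $\varrho^2=\varepsilon/(\varepsilon+\beta)$, so that $\beta\varrho^2\le\varepsilon$. Define

$$\Gamma(c)=\max_{|s|\le1}\{cs/4-\beta\kappa(s)/2\}.$$

For $c\ge\theta$, the maximizer is $s_c=\tanh(c/(2\beta))\ge1/5$, with $s_c=1$ if $\beta=0$. Hence

$$\Gamma(\theta+c)\ge\Gamma(\theta)+c/20\qquad(c\ge0).\tag{8}$$

For items 2 and 3, half of the prompt mass is uniform on a set $\mathcal X_0$. Call an annotator *low* if their function equals $\theta$ on $\mathcal X_0$, and *high* if it is drawn from $Q$ there. We have two choices of $Q$:

- the point mass at the constant $\theta+\delta$, with $\delta=100\varepsilon$;
- with single labels, the distribution of Lemma 5.1, with $\delta_0=100\varepsilon$.

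In both cases $100\varepsilon\le\delta\le200\varepsilon$, and every high function has mean $\theta+\delta$ on $\mathcal X_0$.

Fix a constant $\tau>0$. Consider two experiments $\mathbb P_0,\mathbb P_1$ that differ only in whether one designated group or type of annotator is high or low. Let $N'$ be the number of labels requested from it. We claim that $Q$ and $n_0=\Omega(A)$ can be chosen so that, for every event $\mathcal E$ determined by the transcript,

$$\mathbb P_1(\mathcal E)\le\mathbb P_0(\mathcal E)+\mathbb P_0(N'>n_0)+\tau .\tag{9}$$

To see this, stop the learner just before $N'$ would exceed $n_0$. For the first choice of $Q$, take $n_0=\lfloor16\tau^2/\delta^2\rfloor$. Pinsker's inequality bounds the total variation between the stopped transcripts by $\tau$.

For the second choice, take $n_0=\lfloor D/(140\delta)\rfloor$. The stopped transcript can be simulated from $n_0$ designated annotators with $n_0$ labeled prompts in $\mathcal X_0$ each. The total variation is then at most $n_0\exp(-D/16)$, which is at most $\tau$ when $c_0$ is small.

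Use the available choice with the larger $n_0$. Applying the total variation bound to the event "the learner is stopped, or it finishes with $\mathcal E$" proves (9).

### G.3 Known groups

Put the remaining prompt mass on one prompt $x_1$, and write $v=\psi(x_1)$. Group 1 has $f=\theta+\delta$ on $\mathcal X_0$ and $f(x_1)=-1$. Every other group has $f(x_1)=1$. Under $\mathbb P_0$, these other groups are independently high. Under $\mathbb P_u$, group $u\ge2$ is low instead. The class has at most $\exp(D/2)+2$ members.

Under $\mathbb P_0$, playing $s_{\theta+\delta}$ on $\mathcal X_0$ and $v=0$ achieves $\Gamma(\theta+\delta)$. Group 1 limits every policy to $\Gamma(\theta+\delta)-v/4$. So an $\varepsilon$-optimal policy has $v\le4\varepsilon$.

Under $\mathbb P_u$, play $s=s_{\theta+\delta/2}$ on $\mathcal X_0$ and $v=\delta s/2$. Every group gains at least $(\theta+\delta/2)s/4$, so (8) gives

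$$J(\pi^\star)\ge\Gamma(\theta)+\delta/40-\delta^2/8>\Gamma(\theta)+2\varepsilon$$

for small $\varepsilon$. Group $u$ limits every policy to $\Gamma(\theta)+v/4$. So an $\varepsilon$-optimal policy has $v>4\varepsilon$.

Apply (9) to $\{v>4\varepsilon\}$ with $\tau=1/4$. Under $\mathbb P_0$, each group $u\ge2$ is asked for more than $n_0$ labels with probability at least $1/4$. Hence $N\ge(U-1)n_0/4=\Omega(UA)$.

### G.4 Unlabeled minorities

**Construction.** Let $B=\lfloor1/\alpha\rfloor$ and $k=\lfloor\varrho^2/(3\delta^2)\rfloor$. For small $\varepsilon$, we have $k\ge\varrho^2/(6\delta^2)=\Omega(M)$. Put the remaining prompt mass uniformly on the cube $\{\pm1\}^{[k]\times[B]}$.

There are $kB$ equally frequent types $(i,j)$, and type $(i,j)$ has $f(x)=x_{ij}$ on the cube. In each block $i$, one independently and uniformly chosen type $(i,j_i)$ is low. All other annotators are high, with independent draws from $Q$. We reveal each annotator's pair $(i,j)$ to the learner. The class has at most $kB(\exp(D/2)+1)\le\exp(D)$ members.

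**A good policy identifies many low types.** On the cube, let $a_{ij}=\mathbb E[\psi x_{ij}]$ and $w^2=\mathbb E\psi^2$. Bessel's inequality gives $\sum_{i,j}a_{ij}^2\le w^2$. Put $\bar a=k^{-1}\sum_ia_{ij_i}$. The low types form a subpopulation of share $1/B\ge\alpha$, so

$$J(\psi)\le\Gamma(\theta)+\bar a/4-\beta w^2/4.\tag{10}$$

For comparison, play $s_{\theta+\delta}$ on $\mathcal X_0$ and $\varrho\operatorname{sign}(\sum_ix_{ij_i})$ on the cube. A sum of $k$ independent signs has mean absolute value at least $\sqrt{k/3}$. Thus $a_{ij_i}\ge\varrho/\sqrt{3k}\ge\delta$, while all other $a_{ij}$ vanish. Every annotator gains at least $(\theta+\delta)s_{\theta+\delta}/4$. By (8),

$$J(\pi^\star)\ge\Gamma(\theta)+\delta/20-\varepsilon/2.\tag{11}$$

Combine (10) and (11) with $\beta w^2\ge\varepsilon w^2/\varrho^2-\varepsilon$ and $\delta\ge100\varepsilon$. Every $\varepsilon$-optimal policy satisfies

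$$\frac\delta{10}+\varepsilon\frac{w^2}{\varrho^2}\le\bar a\le\frac w{\sqrt k}\le\sqrt6\,\delta\,\frac w\varrho .$$

Hence $w/\varrho\le200\sqrt6$, and so $w^2\le Kk\delta^2/400$ for a universal constant $K$.

Let $\mathcal L=\{(i,j):a_{ij}\ge\delta/20\}$. Then $|\mathcal L|\le Kk$. If $\mathcal L$ contains a fraction $\phi$ of the low types, Cauchy–Schwarz gives

$$\frac\delta{10}\le\bar a\le\frac\delta{20}+\frac{\delta\sqrt{\phi K}}{20}.$$

Therefore $\phi\ge1/K$.

**Identification is expensive.** Call block $i$ *solved* if all of the following hold:

- $(i,j_i)\in\mathcal L$;
- the block has at most $4K^2$ entries in $\mathcal L$;
- its annotators were asked for at most $4KN/k$ labels.

When the output is $\varepsilon$-optimal, at least $k/K$ blocks meet the first condition. Each of the other conditions fails for at most $k/(4K)$ blocks. So at least $k/(2K)$ blocks are solved. Some fixed block $i$ is thus solved with probability at least $3/(8K)$.

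Modify the learner so that it halts with an empty list whenever it would violate either limit for this block. This preserves the event that the block is solved. Let $\mathbb P_0$ be the experiment in which block $i$ has no low type. Apply (9) to each type $(i,j)$, with $\mathcal E=\{(i,j)\in\mathcal L\}$ and $\tau=1/(8K)$. Averaging over $j$ gives

$$\frac3{8K}\le\frac{4K^2}B+\frac{4KN}{kBn_0}+\frac1{8K}.$$

For small $c_0$, we have $B\ge32K^3$. It follows that $N\ge kBn_0/(32K^2)=\Omega(MA/\alpha)$.

### G.5 Equal workloads

Suppose $m$ annotators give $n$ labels each. Apply Lemma 5.1 with $\delta_0=32/\sqrt M$, and let $\mathcal X=\mathcal X_0$.

Suppose the population mean of $f$ is the constant $\pm\delta/4$. The utilitarian welfare is then $\pm\delta\,\mathbb E\psi/8$, and the policy $\psi\equiv\pm\varrho$ has $J\ge\delta\varrho/8-\varepsilon\ge3\varepsilon$. An $\varepsilon$-optimal policy therefore reveals the sign of the mean. Consequently, two populations with opposite signs must produce data at total variation distance at least $1/2$. We use two such pairs.

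In the first pair, annotators have $f\equiv1$ or $f\equiv-1$, with mean $\pm\delta/4$. Even if their functions are revealed, separating the two cases requires $m=\Omega(\delta^{-2})=\Omega(M)$.

In the second pair, half of the population has $f\equiv-\theta-\delta/2$. The other half has $f\equiv\theta$ in one case and $f\sim Q$ in the other. The means are again $\mp\delta/4$.

If $n\le D/(140\delta)$, Lemma 5.1 forces $m\ge\frac12\exp(D/16)$, which exceeds $DM^{3/2}$ when $c_0$ is small. Otherwise $n=\Omega(D\sqrt M)$, and the first pair gives $mn=\Omega(DM^{3/2})$. ∎
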